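\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\JS}{\mathrm{JS}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\Cpl}{\mathsf{Cpl}}
\newcommand{\projM}{\mathrm{proj}_{\mathcal M}}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\Qbb}{\mathbb Q}
\newcommand{\Mbb}{\mathbb M}
\newcommand{\Wbb}{\mathbb W}
\newcommand{\E}{\mathbb E}
\newcommand{\rset}{\mathbb R}
\newcommand{\nset}{\mathbb N}
\newcommand{\bfX}{\mathbf X}
\newcommand{\bfB}{\mathbf B}
\newcommand{\rmd}{\mathrm d}
\newcommand{\calH}{\mathcal H}
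\newcommand{\calD}{\mathcal D}
\newcommand{\calE}{\mathcal E}
\newcommand{\vareps}{\varepsilon}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}

\title{Optimal Convergence Rates of the Schr\"odinger Bridge Flow\\ for Heavy-Tailed Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schr\"odinger Bridges are widely used to transport one distribution to another. They can be computed by Iterative Markovian Fitting (IMF) or by its online version, $\alpha$-IMF, which discretises the Schr\"odinger Bridge Flow. These procedures are known to converge. However, published rates require a finite state space, Gaussian marginals, or a form of log-concavity together with a large regularisation. We prove a rate in Kullback--Leibler divergence which depends only on the tails of the marginals. It holds for every regularisation, initial coupling and sequence of stepsizes, and it covers all marginals with finite second moments as well as many with infinite variance. We also prove a lower bound of the same form in every dimension $d\ge2$. For polynomial tails of order $p>2$ and a constant stepsize, the worst-case error after $n$ steps is of exact order $(\log n)^{1-p/2}$. Geometric convergence can fail for sub-Gaussian marginals, and under second moments alone convergence can be arbitrarily slow. Finally, we show that the flow exists and obeys the same bounds.
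\end{abstract}

\section{Introduction}

Many tasks in machine learning, from generative modelling to unpaired translation, ask for a coupling of two distributions known through samples. Entropic Optimal Transport (EOT) selects one such coupling. Its dynamic form, the Schr\"odinger Bridge (SB), realises this coupling by a diffusion \citep{leonard2014survey}. Iterative Markovian Fitting (IMF) computes the SB by alternating two projections \citep{shi2023,peluchetti2023}. \citet{debortoli2024} embedded IMF in a family of damped schemes, $\alpha$-IMF, which discretise a flow of path measures and can be implemented online. Their main theorem states that $\alpha$-IMF converges to the SB for each $\alpha\in(0,1]$. Its proof assumes finite second moments and entropies, and yields weak convergence by compactness, with no rate.

Rates have since been obtained in structured settings. In continuous time and space, the strongest result we know of is due to \citet{silveri2025}. They prove geometric convergence of IMF for strongly or weakly log-concave marginals, provided the time horizon, or equivalently the regularisation, is large enough. This leaves open how fast the method converges under the hypotheses of the original theorem.

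In this paper we answer this question. To the tails of the marginals we attach a non-increasing function $\Phi$, which measures the transport cost carried by the tails above a given level. If $S\ge2$ is the sum of the stepsizes used so far, then the worst-case Kullback--Leibler (KL) error lies between
\[
\Phi(C\log S)/C-1/S\qquad\text{and}\qquad C\,\Phi(\tfrac16\log S)+C(1+\Phi(0))S^{-1/6},
\]
where $C$ is an absolute constant (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The upper bound needs no density, no convexity and no restriction on the regularisation or on the initial coupling. The lower bound holds for $d\ge2$ with the usual independent initialisation, and a single pair of smooth densities realises it for all $S$. In particular, for $d\ge2$, KL convergence holds throughout a tail class if and only if $\Phi(0)<\infty$. This condition is weaker than finiteness of the second moments. Theorem~\ref{thm:flow} extends these results to the flow, whose existence was assumed by \citet{debortoli2024}.

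\paragraph{Notation.} A path measure is a probability measure on $\mathrm C([0,1],\rset^d)$, and $(\bfX_t)_{t\in[0,1]}$ is the canonical process. For a path measure $\Pbb$, we write $\Pbb_t$ for the law of $\bfX_t$ and $\Pbb_{0,1}$ for that of $(\bfX_0,\bfX_1)$. The set of couplings of $\pi_0$ and $\pi_1$ is $\Cpl$; it is convex and weakly compact. The bridge of $(\sqrt\vareps\bfB_t)_{t\in[0,1]}$ is $\Qbb_{|0,1}$, and $\Pi\Qbb_{|0,1}$ is the mixture of these bridges with endpoint law $\Pi$. We set $\|\mu-\nu\|_{\mathrm{TV}}=\sup_{\mathsf A}|\mu(\mathsf A)-\nu(\mathsf A)|$ and $h(u)=u\log(e/u)$, with $h(0)=0$. The letter $C$ denotes absolute constants, which may change from line to line. They do not depend on $d$, $\vareps$ or the marginals.

\section{Schr\"odinger Bridge and $\alpha$-IMF}
\label{sec:background}

Throughout, $\vareps>0$ and $\pi_0,\pi_1$ are probability measures on $\rset^d$ with finite first moments.

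\paragraph{Entropic Optimal Transport.} By \citet[Theorem 1.3 and Corollary 2.6]{ghosal2022}, there is a unique coupling of the form
\begin{equation}\label{eq:sb}
\rmd\Pi^\star(x,y)=f(x)g(y)\,e^{\ps xy/\vareps}\,\rmd\pi_0(x)\rmd\pi_1(y),\qquad f,g:\rset^d\to(0,\infty).
\end{equation}
It minimises $\frac12\int\|x-y\|^2\rmd\Pi+\vareps\KL(\Pi|\pi_0\otimes\pi_1)$ over $\Cpl$ whenever this problem has a finite value. The SB is $\Pbb^\star=\Pi^\star\Qbb_{|0,1}$, and \eqref{eq:sb} implies that it is Markov.

\paragraph{Markovian projection.} Let $\Pi\in\Cpl$ and $\Pbb=\Pi\Qbb_{|0,1}$. The Markovian projection $\projM(\Pbb)$ is the path measure which has the same time marginals as $\Pbb$ and solves
\begin{equation}\label{eq:sde}
\rmd\bfX_t=v_t(\bfX_t)\rmd t+\sqrt\vareps\,\rmd\bfB_t,\qquad v_t(z)=(\E_\Pbb[\bfX_1\,|\,\bfX_t=z]-z)/(1-t).
\end{equation}
Lemma~\ref{lem:proj} shows that it exists and is unique, so no regularity assumption is needed. We write $T(\Pi)=\projM(\Pi\Qbb_{|0,1})_{0,1}\in\Cpl$.

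\paragraph{$\alpha$-IMF and the flow.} Given $\Pi^0\in\Cpl$ and stepsizes $\alpha_n\in(0,1]$, let
\begin{equation}\label{eq:imf}
\Pi^{n+1}=(1-\alpha_n)\Pi^n+\alpha_nT(\Pi^n),\qquad\hat\Pbb^n=\Pi^n\Qbb_{|0,1},\qquad\Pbb^n=\projM(\hat\Pbb^n),
\end{equation}
and $S_n=\sum_{k<n}\alpha_k$. The scheme of \citet{debortoli2024} has $\alpha_n=\alpha$ and $\Pi^0=\pi_0\otimes\pi_1$, and IMF has $\alpha_n=1$. A solution of the SB Flow $\partial_s\Pi^s=T(\Pi^s)-\Pi^s$ is a weakly continuous curve in $\Cpl$ such that
\begin{equation}\label{eq:flow}
\Pi^s=e^{-s}\Pi^0+\int_0^se^{r-s}\,T(\Pi^r)\,\rmd r,\qquad s\ge0 .
\end{equation}
We define $\hat\Pbb^s$ and $\Pbb^s$ from $\Pi^s$ as in \eqref{eq:imf}.

\section{Convergence rates}
\label{sec:results}

We first state the upper bound, then the lower bound, and finally their counterparts for the flow. All proofs are in the appendix.

\subsection{An upper bound in terms of the tails}

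\begin{definition}[Tail envelope]
An \emph{envelope} is a pair of non-increasing integrable functions $q_0,q_1:(0,1]\to(0,\infty)$. The marginals \emph{have envelope} $(q_0,q_1)$ if $\pi_i(\|x\|>q_i(u))\le u$ for all $u\in(0,1]$ and $i\in\{0,1\}$. We set $\kappa=q_0q_1/\vareps$ and, for $K\ge0$,
\[
\tau(K)=\Leb(\kappa>K),\qquad\Phi(K)=\int_0^1\kappa(u)\mathbf 1_{\kappa(u)>K}\,\rmd u,\qquad\Psi(K)=\Phi(K)+h(\tau(K)).
\]
\end{definition}

One can always take for $q_i$ the upper quantile function of the norm under $\pi_i$, plus a positive constant. By H\"older's inequality, we then have $\Phi(0)<\infty$ as soon as $\pi_0$ and $\pi_1$ have moments of orders $p_0$ and $p_1$ with $1/p_0+1/p_1\le1$. This covers all marginals with finite second moments. It also covers a Gaussian $\pi_0$ together with any $\pi_1$ having a moment of order greater than one.

\begin{theorem}[Convergence rate of $\alpha$-IMF]\label{thm:upper}
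Assume that $\pi_0,\pi_1$ have an envelope with $\Phi(0)<\infty$. For any $\Pi^0\in\Cpl$, any stepsizes, any $n\in\nset$ and any $K\ge0$,
\begin{equation}\label{eq:upper}
\KL(\Pbb^n|\Pbb^\star)\le C(1+\Phi(0))\exp\bigl(-S_ne^{-5K}/C\bigr)+C\Psi(K).
\end{equation}
In particular, if $S_n\ge2$,
\begin{equation}\label{eq:upper2}
\KL(\Pbb^n|\Pbb^\star)\le C\,\Phi(\tfrac16\log S_n)+C(1+\Phi(0))S_n^{-1/6},
\end{equation}
which tends to zero if $\sum_n\alpha_n=\infty$. If $\Pi^0=\pi_0\otimes\pi_1$, the same bounds hold for $\KL(\hat\Pbb^n|\Pbb^\star)$.
\end{theorem}

The initial coupling may be singular. An example is the coupling $\bfX_1=-\bfX_0$ in the Gaussian experiment of \citet{debortoli2024}. For $\alpha<1$ it gives $\KL(\hat\Pbb^n|\Pbb^\star)=\infty$ for every $n$, so their Lyapunov function cannot be used.

\subsection{A matching lower bound}

\begin{theorem}[Lower bound for every envelope]\label{thm:lower}
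Let $d\ge2$, $\vareps>0$, and let $(q_0,q_1)$ be any envelope. There exist $\pi_0,\pi_1$ with this envelope and with smooth bounded densities such that, for $\Pi^0=\pi_0\otimes\pi_1$, any stepsizes, any $n\in\nset$ and any $K\ge1$,
\begin{align}
\KL(\Pbb^n|\Pbb^\star)&\ge\Phi(K)/C-C(1+S_n)e^{-K/C},\label{eq:lower}\\
\|\Pbb^n-\Pbb^\star\|_{\mathrm{TV}}&\ge\tau(K)/4-C(1+S_n)e^{-K/C}.\label{eq:lowertv}
\end{align}
In particular, if $S_n\ge2$,
\begin{equation}\label{eq:lower2}
\KL(\Pbb^n|\Pbb^\star)\ge\Phi(C\log S_n)/C-1/S_n .
\end{equation}
If $\Phi(0)=\infty$, then $\KL(\Pbb^n|\Pbb^\star)=\infty$ for all $n$.
\end{theorem}

Hence the only assumption of Theorem~\ref{thm:upper} cannot be weakened. In the next statement, a \emph{worst-case rate} is an upper bound on $\KL(\Pbb^n|\Pbb^\star)$ for all marginals with the given envelope, together with a lower bound for one fixed pair. Both hold when $S=S_n$ is large enough. Constants in $\Theta(\cdot)$ may depend on the envelope and on $\vareps$.

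\begin{corollary}[Worst-case rates]\label{cor:rates}
Let $d\ge2$, $\vareps,\sigma_0,\sigma_1>0$ and $\lambda=\sigma_0\sigma_1/\vareps$.
\begin{enumerate}
\item[(i)] \emph{Polynomial tails.} Let $q_i(u)=\sigma_iu^{-1/p_i}$ with $p_i>1$, and $\theta=1/p_0+1/p_1$. If $\theta<1$, the worst-case rate is $\Theta((\log S)^{1-1/\theta})$. If $\theta\ge1$, the error can be infinite for all $n$.
\item[(ii)] \emph{Weibull tails.} If $q_i(u)=\sigma_i\log(e/u)^{1/\beta}$ with $\beta\in(0,2)$, the worst-case rate is $\exp(-\Theta((\log S)^{\beta/2}))$.
\item[(iii)] \emph{Sub-Gaussian tails.} If $q_i(u)=\sigma_i\log(e/u)^{1/2}$ and $\lambda\ge C$, the worst-case rate lies between $S^{-C/\lambda}$ and $S^{-1/(7\lambda)}$.
\item[(iv)] \emph{Second moments only.} For any function $r$ with $r(S)\to0$ as $S\to\infty$, there are marginals with finite second moments and finite entropies such that, starting from $\pi_0\otimes\pi_1$, we have $\KL(\Pbb^n|\Pbb^\star)\ge r(S_n)$ whenever $S_n$ is large enough.
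\end{enumerate}
\end{corollary}

\subsection{The flow of path measures}

\begin{theorem}[Existence and convergence of the SB Flow]\label{thm:flow}
For every $\Pi^0\in\Cpl$, equation \eqref{eq:flow} has a solution. Theorems~\ref{thm:upper} and~\ref{thm:lower} hold for every solution, with $(\Pbb^s,\hat\Pbb^s,s)$ in place of $(\Pbb^n,\hat\Pbb^n,S_n)$. The solution is unique if $\int e^{c\|x\|^2}\rmd(\pi_0+\pi_1)(x)<\infty$ for some $c>0$.
\end{theorem}

\section{A weak entropy inequality}
\label{sec:inequality}

\paragraph{From dissipation to rates.} For $\Pi\in\Cpl$, $\Pbb=\Pi\Qbb_{|0,1}$ and $\Mbb=\projM(\Pbb)$, define
\[
\calH(\Pi)=\KL(\Pi|\Pi^\star)=\KL(\Pbb|\Pbb^\star),\qquad\calD(\Pi)=\KL(\Pbb|\Mbb),\qquad\calE(\Pi)=\KL(\Mbb|\Pbb^\star).
\]
The Pythagorean identity of \citet[Lemma 6]{shi2023} and data processing give
\begin{equation}\label{eq:pyth}
\calH(\Pi)=\calD(\Pi)+\calE(\Pi),\qquad\calH(T(\Pi))\le\calE(\Pi).
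\end{equation}
The qualitative proofs deduce that $\calD(\Pi^n)\to0$ and conclude by compactness. We replace compactness by the following inequality.

\begin{proposition}[Weak entropy inequality]\label{prop:weak}
Assume that $\Phi(0)<\infty$. For all $\Pi\in\Cpl$ and $K\ge0$,
\begin{equation}\label{eq:weak}
\calH(\Pi)\le Ce^{5K}\calD(\Pi)+C\Psi(K),\qquad\calH(\Pi)\le\calD(\Pi)+C(1+\Phi(0)).
\end{equation}
\end{proposition}

A Markov measure remains Markov after conditioning its endpoints on a rectangle. Therefore $\calD$ controls the conditional mutual information of $\bfX_0$ and $\bfX_1$ given $\bfX_t$ on each cell of a product partition, and $t$ may depend on the cell. Choosing $t$ to balance the sizes of the two endpoints is what makes only the product $q_0q_1$ appear. The second inequality in \eqref{eq:weak} shows that $\calE$ is bounded. Since $\calE$ is also convex, it is a Lyapunov function even for singular couplings.

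\paragraph{Why the exponential factor is needed.} Place $\pi_0$ and $\pi_1$ near two lines at an angle of $\pi/3$, in clusters at dyadic distances from the origin. At a suitable time $t$, the single point $\bfX_t$ reveals both whether $\bfX_0$ lies beyond scale $a$ and whether $\bfX_1$ lies beyond scale $b$, up to an error exponentially small in $ab/\vareps$. The Markovian projection preserves the law of $\bfX_t$, so it barely changes the joint law of these two events. They are independent at initialisation, whereas under $\Pi^\star$ one of them almost implies the other.

\section{Related work}

\paragraph{Convergence of IMF.} Qualitative convergence is due to \citet{shi2023} and \citet{peluchetti2023} for IMF, and to \citet{debortoli2024} for $\alpha$-IMF. We use their Pythagorean identity and their treatment of damping by convexity. \citet{sokolov2025} prove geometric convergence in discrete time on finite spaces. \citet{kholkin2024} analyse Gaussian marginals for a scheme combining IMF with proportional fitting. The geometric rates of \citet{silveri2025} allow Langevin reference processes, and under their hypotheses they are faster than \eqref{eq:upper2}. Corollary~\ref{cor:rates}(iii) shows that no such rate holds for all sub-Gaussian marginals at every $\vareps$. It also separates IMF from Sinkhorn's algorithm, whose KL error is $O(1/n)$ for sub-Gaussian marginals \citep{ghosalnutz2022}.

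\paragraph{Slow convergence.} The closest precursor of Theorem~\ref{thm:lower} is \citet{hertrich2025}. They use disconnected supports to construct non-optimal fixed points of rectified flow, which corresponds to $\vareps=0$, and they suggest that bridge matching becomes arbitrarily slow as $\vareps\to0$. We also use separated clusters. However, we keep $\vareps$ fixed, start from the independent coupling and treat infinitely many scales at once.

\paragraph{Weak functional inequalities.} Deriving subgeometric rates from an inequality with an additive defect follows \citet{rockner2001} and \citet{cattiaux2007}. The first step in the proof of Lemma~\ref{lem:cell}(b) is a bounded perturbation argument in the manner of \citet{holley1987}. The uniqueness proof for the flow follows the pattern of \citet{yudovich1963}.

\section{Discussion}

We have bounded the error of $\alpha$-IMF and of the SB Flow from above and below by the same tail functional. This gives the exact worst-case order for polynomial tails, and the order of the exponent for Weibull tails and for sub-Gaussian tails with large $\lambda$. The bounds depend on the stepsizes only through their sum, so no schedule in $(0,1]$ avoids the slow rates.

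Several questions are not settled here. Our two bounds do not match for sub-Gaussian envelopes with small $\lambda$ or for lighter tails, and the lower bound requires $d\ge2$. When $\Phi(0)=\infty$, we do not know whether the iterates always converge weakly. Finally, uniqueness of the flow is proved only for sub-Gaussian marginals.

\appendix

\section{Organisation of the appendix}

Appendix~\ref{app:proj} establishes the properties of the Markovian projection. Appendix~\ref{app:weak} proves Proposition~\ref{prop:weak}, and Appendix~\ref{app:upper} deduces Theorem~\ref{thm:upper}. Theorem~\ref{thm:lower} and Corollary~\ref{cor:rates} are proved in Appendix~\ref{app:lower}, and Theorem~\ref{thm:flow} in Appendix~\ref{app:flow}. The rescaling $x\mapsto x/\sqrt\vareps$ preserves $\kappa$ and all divergences, so \emph{we take $\vareps=1$ from now on}.

\section{The Markovian projection under first moments}
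\label{app:proj}

Parts (a)--(c) of the next lemma appear in \citet{shi2023} under regularity assumptions. We prove them under our hypotheses.

\begin{lemma}[Properties of the projection]\label{lem:proj}
Let $\Pi\in\Cpl$ and $\Pbb=\Pi\Qbb_{|0,1}$.
\begin{enumerate}
\item[(a)] There is a unique weak solution $\Mbb$ of \eqref{eq:sde} with $\Mbb_t=\Pbb_t$ for all $t\in[0,1]$. It is Markov.
\item[(b)] The projection commutes with time reversal.
\item[(c)] The relations \eqref{eq:pyth} hold in $[0,\infty]$.
\item[(d)] On $\Cpl$, $\calE$ is convex and weakly lower semicontinuous, and $T$ is weakly continuous.
\end{enumerate}
\end{lemma}

We use Girsanov's theorem in the following form; see \citet[Chapter 7]{liptser2001} and \citet{leonard2012}. Fix $0<s<s'<1$, and let $\Wbb$ be the $\sigma$-finite law on $[s,s']$ of Brownian motion started from $\Leb$. Suppose that, under a law $\Pbb'$, $\bfX_s$ has density $\rho'$ and $\bfX$ has unit diffusion and a drift $\beta$ adapted to its own filtration, with $\int_s^{s'}\|\beta_t\|^2\rmd t<\infty$ almost surely. Then $\Pbb'\ll\Wbb$ and, $\Pbb'$-almost surely,
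\begin{equation}\label{eq:girsanov}
\frac{\rmd\Pbb'}{\rmd\Wbb}=\rho'(\bfX_s)\exp\Bigl(\int_s^{s'}\ps{\beta_t}{\rmd\bfX_t}-\frac12\int_s^{s'}\|\beta_t\|^2\rmd t\Bigr).
\end{equation}
If $\Pbb''$ is another such law, with $\rho''>0$ and drift $b_t(\bfX_t)$ for a continuous $b$, then $\Pbb''$ is equivalent to $\Wbb$ and
\begin{equation}\label{eq:entropy}
\KL(\Pbb'|\Pbb'')=\KL(\rho'|\rho'')+\frac12\E_{\Pbb'}\int_s^{s'}\|\beta_t-b_t(\bfX_t)\|^2\rmd t .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
For $t\in(0,1)$, the density $\rho_t$ of $\Pbb_t$ is the mixture under $\Pi$ of the Gaussian densities with mean $(1-t)x+ty$ and covariance $t(1-t)\mathrm{Id}$. Let $w_t(z)=(\E_\Pbb[\bfX_0|\bfX_t=z]-z)/t$. First moments allow us to differentiate under the integral. Hence, on $(0,1)\times\rset^d$, $\rho$ is positive and $\mathrm C^{1,2}$, the fields $v,w$ and their spatial derivatives are continuous, and $\nabla\log\rho=v+w$.

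(a) Given its endpoints, $\bfX$ has drift $(\bfX_1-\bfX_t)/(1-t)$ under $\Pbb$. Therefore
\begin{equation}\label{eq:fp}
\partial_t\rho=-\dv(\rho v)+\tfrac12\Delta\rho,\qquad\int\|v_t\|\rho_t\le\E_\Pbb\|\bfX_0\|+\E_\Pbb\|\bfX_1\|+\sqrt{td/(1-t)} .
\end{equation}
The superposition principle \citep[Theorem 2.5]{trevisan2016} states that a weakly continuous probability solution of a Fokker--Planck equation, whose coefficients are integrable in time and space against it, is the marginal flow of a solution of the martingale problem. This gives $\Mbb$. By \eqref{eq:girsanov}, its restriction to each $[s,s']$ is uniquely determined, and is Markov because the density is multiplicative. Both properties extend to $[0,1]$ by continuity of the paths.

(b) It\^o's formula, \eqref{eq:fp} and $\nabla\log\rho=v+w$ give, under $\Wbb$,
\[
\rmd\log\rho_t(\bfX_t)=\ps{v_t+w_t}{\rmd\bfX_t}+\bigl(\dv w_t+\tfrac12\|w_t\|^2-\tfrac12\|v_t\|^2\bigr)\rmd t .
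\]
Hence the density of $\Mbb$ on $[s,s']$ is also
\[
\rho_{s'}(\bfX_{s'})\exp\Bigl(-\int_s^{s'}\ps{w_t}{\rmd\bfX_t}-\int_s^{s'}\dv w_t\,\rmd t-\frac12\int_s^{s'}\|w_t\|^2\rmd t\Bigr).
\]
The first two terms in the exponential form the It\^o integral of $w$ along the reversed path. Since $\Wbb$ is invariant under reversal, this is the density \eqref{eq:girsanov} of the projection of the reversal of $\Pbb$.

(c) Under $\Pbb$, the drift of $(\bfX_t)_{t\in[s,s']}$ in its own filtration is
\[
\beta_t=(\E_\Pbb[\bfX_1\,|\,\bfX_r,\ s\le r\le t]-\bfX_t)/(1-t).
\]
It has almost surely bounded paths, and $\E_\Pbb[\beta_t|\bfX_t]=v_t(\bfX_t)$. Since $\Pbb^\star$ is Markov, its drift is the field $v^\star$ that \eqref{eq:sde} associates with $\Pi^\star$. Conditioning on $\bfX_t$ gives
\[
\E_\Pbb\|\beta_t-v^\star_t\|^2=\E_\Pbb\|\beta_t-v_t\|^2+\E_\Mbb\|v_t-v_t^\star\|^2 .
\]
Three applications of \eqref{eq:entropy} yield the Pythagorean identity on $[s,s']$. As $s\downarrow0$ and $s'\uparrow1$, each divergence increases to its value on $[0,1]$. The inequality in \eqref{eq:pyth} is data processing.

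(d) With $\rho^\star_s$ the density of $\Pbb^\star_s$, the same argument gives
\[
\calE(\Pi)=\sup_{0<s<s'<1}\Bigl\{\KL(\rho_s|\rho_s^\star)+\frac12\int_s^{s'}\!\!\int\frac{\|\rho_tv_t-\rho_tv_t^\star\|^2}{\rho_t}\,\rmd z\,\rmd t\Bigr\}.
\]
For fixed $(t,z)$, both $\rho_t(z)$ and $\rho_t(z)v_t(z)$ are linear in $\Pi$. They are weakly continuous on $\Cpl$, because the marginals are fixed and have first moments. Convexity follows, and Fatou's lemma gives lower semicontinuity.

Now let $\Pi_k\to\Pi$ weakly in $\Cpl$. The associated drifts converge pointwise. They are locally bounded uniformly in $k$, since tightness bounds the densities locally from below. Thus the densities \eqref{eq:girsanov} of the projections converge locally in measure, hence in $\mathrm L^1(\Wbb)$ by Scheff\'e's lemma. By \eqref{eq:fp}, the mean of $\|\bfX_s-\bfX_0\|+\|\bfX_1-\bfX_{s'}\|$ under these projections tends to zero as $s\downarrow0$ and $s'\uparrow1$, uniformly in $k$. Therefore $T(\Pi_k)\to T(\Pi)$ weakly.
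\end{proof}

\section{Proof of the weak entropy inequality}
\label{app:weak}

\subsection{The transport functional}

In this section $\Phi(0)=\int_0^1\kappa<\infty$. For a non-negative measure $\gamma$ on $\rset^d\times\rset^d$ with mass $|\gamma|\le1$, let $I(\gamma)$ be $|\gamma|$ times the mutual information of $\gamma/|\gamma|$, with $I(0)=0$, and set
\[
J(\gamma)=I(\gamma)-\int\ps xy\,\rmd\gamma .
\]
We record three facts.

First, if the marginals of $\gamma$ are dominated by $\pi_0$ and $\pi_1$, then
\begin{equation}\label{eq:hl}
\int\|x\|\|y\|\,\rmd\gamma\le\int_0^{|\gamma|}\kappa(u)\,\rmd u .
\end{equation}
Indeed, $\pi_i(\|x\|>r)\le\Leb(q_i>r)$. Since the $q_i$ are non-increasing, it follows that $\gamma(\|x\|>r,\|y\|>r')\le\Leb\{u\le|\gamma|:q_0(u)>r,\ q_1(u)>r'\}$. We integrate in $r$ and $r'$.

Second, if such a measure is decomposed as $\gamma=\sum_{i\ge0}\gamma^i$, then
\begin{equation}\label{eq:affine}
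J(\gamma)\le\sum_{i\ge0}J(\gamma^i)+\sum_{i\ge1}h(|\gamma^i|),\qquad\sum_{i\ge0}J(\gamma^i)\le J(\gamma)+\sum_{i\ge1}h(|\gamma^i|).
\end{equation}
Indeed, conditioning on a discrete variable changes a mutual information by at most the entropy of that variable. The error is thus at most $\sum_{i\ge0}|\gamma^i|\log(|\gamma|/|\gamma^i|)$, and the term $i=0$ is at most $\sum_{i\ge1}|\gamma^i|$.

Third, $J(\Pi^\star)$ is finite and
\begin{equation}\label{eq:gap}
\calH(\Pi)\le J(\Pi)-J(\Pi^\star),\qquad\Pi\in\Cpl .
\end{equation}
To see this, let $\phi_i(x)=\kappa(2^{-j})$, where $j\ge1$ is the least integer with $\|x\|\le q_i(2^{-j})$. This is defined $\pi_i$-almost everywhere. We have $\int\phi_i\,\rmd\pi_i\le\sum_{j\ge1}2^{1-j}\kappa(2^{-j})\le4\Phi(0)$ and $|\ps xy|\le\phi_0(x)+\phi_1(y)$. Let $R$ be the probability measure proportional to $e^{\ps xy-\phi_0(x)-\phi_1(y)}\pi_0\otimes\pi_1$. On $\Cpl$, $\KL(\cdot|R)$ and $J$ differ by a constant, and they are finite at $\pi_0\otimes\pi_1$. In this situation, a coupling whose density with respect to $R$ is a positive product function minimises $\KL(\cdot|R)$ over $\Cpl$ \citep[Proposition 2.2]{ghosal2022}. So the minimiser is $\Pi^\star$. Then \eqref{eq:gap} is the inequality $\KL(\Pi|R)\ge\KL(\Pi|\Pi^\star)+\KL(\Pi^\star|R)$ for the minimiser over a convex set \citep[Theorem 2.2]{csiszar1975}.

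\subsection{A single cell}

\begin{lemma}[Conditional information on a cell]\label{lem:cell}
Let $R_0,R_1>0$, $K=R_0R_1$ and $t=R_0/(R_0+R_1)$. Let $\gamma$ be a probability measure on $\{\|x\|\le R_0\}\times\{\|y\|\le R_1\}$, and let $D$ be the conditional mutual information of $\bfX_0$ and $\bfX_1$ given $\bfX_t$ under $\gamma\Qbb_{|0,1}$. Then:
\begin{enumerate}
\item[(a)] $J(\gamma)\le D+3K$;
\item[(b)] $J(\gamma)\le J(\gamma')+Ce^{5K}D$ for every $\gamma'$ with the same marginals as $\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $X=\sqrt{R_1/R_0}\,\bfX_0$, $Y=\sqrt{R_0/R_1}\,\bfX_1$ and $Z=\bfX_t/\sqrt{t(1-t)}$. This change of variables preserves $J$ and $D$, so we regard $\gamma$ as the law of $(X,Y)$. We have $\|X\|,\|Y\|\le\sqrt K$, and $Z-X-Y$ is independent of $(X,Y)$ with standard Gaussian law $\mathcal N$.

(a) By the chain rule, $I(\gamma)$ is at most $D$ plus the mutual information of $X$ and $Z$. The latter is at most $\E\|X+Y\|^2/2\le2K$. Finally, $|\ps XY|\le K$.

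(b) We may assume $D<\infty$, so that $I(\gamma)<\infty$ by (a). Write
\[
e^{-\ps xy}\gamma=c\,p(x,y)\,\mu\otimes\nu,
\]
where $c\in[e^{-K},e^K]$ is the mass of the left side and $\mu,\nu$ are the marginals of its normalisation. Thus $p$ integrates to one in each variable. Let $k(a,b)=a\log(a/b)-a+b$, so that $k(a,b)\ge(\sqrt a-\sqrt b)^2$. Unmarked integrals below are with respect to $\mu$ in the $x$ variables and $\nu$ in the $y$ variables.

\emph{Step 1: reduction to $p$.} Let $\sigma=c\,e^{\ps xy}\mu\otimes\nu$. The densities of $\mu,\nu$ with respect to the marginals of $\gamma$ are bounded above and below. Hence $\int k(\rmd\gamma'/\rmd\sigma,1)\,\rmd\sigma-J(\gamma')$ takes the same value for all $\gamma'$ with these marginals and finite $J$. Since $k\ge0$ and $\rmd\gamma/\rmd\sigma=p$,
\begin{equation}\label{eq:step1}
J(\gamma)-J(\gamma')\le c\,e^K\int k(p,1).
\end{equation}

\emph{Step 2: a Hellinger bound.} Let $\ell_z(x)=e^{\ps zx-\|x\|^2/2}$. The law of $(X,Y,Z)$ has density $c\,\ell_z(x)\ell_z(y)p(x,y)$ with respect to $\mu\otimes\nu\otimes\mathcal N$. Put $m(z)=\int\ell_z(x)\ell_z(y)p(x,y)$, and let $\gamma_z$ be the law of $(X,Y)$ given $Z=z$. Then $\int m\,\rmd\mathcal N=1/c$ and $D=c\int I(\gamma_z)m(z)\,\rmd\mathcal N(z)$.

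Consider $\gamma_z\otimes\gamma_z$ in the variables $(x,y,x',y')$. Its squared Hellinger distance to the product of its four marginals is at most $2I(\gamma_z)$. That product is invariant under the exchange of $y$ and $y'$. By the triangle inequality, the squared Hellinger distance between $\gamma_z\otimes\gamma_z$ and its image under the exchange is at most $8I(\gamma_z)$. With $L_z=\ell_z(x)\ell_z(y)\ell_z(x')\ell_z(y')$, this gives
\[
8D\ge c\int\Bigl(\int\frac{L_z}{m(z)}\,\rmd\mathcal N(z)\Bigr)\Bigl(\sqrt{p(x,y)p(x',y')}-\sqrt{p(x,y')p(x',y)}\Bigr)^2 .
\]
By Cauchy--Schwarz, the inner integral is at least $c(\int\sqrt{L_z}\,\rmd\mathcal N)^2\ge c\,e^{-2K}$. Integrating out $(x',y')$ turns the two products into $p(x,y)$ and $1$, and can only decrease the Hellinger distance. Therefore
\begin{equation}\label{eq:step2}
\int(\sqrt p-1)^2\le8c^{-2}e^{2K}D .
\end{equation}

\emph{Step 3: large values of $p$.} The product of the marginals of $\gamma_z$ has density $\ell_z(x)\ell_z(y)p_z(x,y)/m(z)$, where
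\[
p_z(x,y)=\frac1{m(z)}\int p(x,y')\ell_z(y')\,\rmd\nu(y')\int p(x',y)\ell_z(x')\,\rmd\mu(x').
\]
Let $\bar p(x,y)$ be the mean of $p_z(x,y)$ under the probability measure $e^{-\ps xy}\ell_z(x)\ell_z(y)\,\rmd\mathcal N(z)$. By convexity of $k$ in its second argument,
\begin{equation}\label{eq:step3}
D=c\iint\ell_z(x)\ell_z(y)\,k(p,p_z)\,\rmd\mathcal N(z)\ge c\,e^{-K}\int k(p,\bar p).
\end{equation}
Jensen's inequality gives $1/m(z)\le\int p(x'',y'')/(\ell_z(x'')\ell_z(y''))$. For any six points of norm at most $\sqrt K$, we have $\int L_z/(\ell_z(x'')\ell_z(y''))\,\rmd\mathcal N(z)\le e^{18K+K}$. Hence $\bar p\le e^{20K}$.

Where $p\ge e^{40K+2}$, it follows that $k(p,\bar p)\ge\frac12p\log p\ge\frac12k(p,1)$. Where $p<e^{40K+2}$, we have $k(p,1)\le C(1+K)(\sqrt p-1)^2$, because the ratio $k(p,1)/(\sqrt p-1)^2$ is bounded on $[0,4]$ and is at most $4\log p$ beyond. Combining \eqref{eq:step1}--\eqref{eq:step3} with $1/c\le e^K$, we obtain
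\[
J(\gamma)-J(\gamma')\le\bigl(2e^{2K}+C(1+K)e^{4K}\bigr)D\le Ce^{5K}D.\qedhere
\]
\end{proof}

\subsection{Summing over the cells}

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
We may assume $\calD(\Pi)<\infty$. The function $\Gamma(u)=\int_0^u\kappa+h(u)$ is continuous, increasing and concave on $[0,1]$, with $\Gamma(0)=0$. Fix $u\in(0,1]$, put $u_j=2^{-j}u$, and define
\[
\mathsf A_0=\{\|x\|\le q_0(u)\},\qquad\mathsf A_j=\{q_0(u_{j-1})<\|x\|\le q_0(u_j)\},\quad j\ge1.
\]
Define $\mathsf B_l$ in the same way from $q_1$. The cells $\mathsf A_j\times\mathsf B_l$ partition a set of full $\Pi$-measure. Let $\gamma^{jl}$ be the restriction of $\Pi$ to such a cell and $m_{jl}$ its mass. Let $K_{jl}=q_0(u_j)q_1(u_l)$, and let $D_{jl}$ be the quantity of Lemma~\ref{lem:cell} for $\gamma^{jl}/m_{jl}$ and the radii $q_0(u_j),q_1(u_l)$. We set $D_{jl}=0$ if $m_{jl}=0$.

\emph{Localisation of $\calD$.} Condition $\Pbb=\Pi\Qbb_{|0,1}$ and $\Mbb=\projM(\Pbb)$ on $(\bfX_0,\bfX_1)\in\mathsf A_j\times\mathsf B_l$. Under the conditioned $\Mbb$, the endpoints are still independent given $\bfX_t$, for every $t\in(0,1)$. A mutual information is the least divergence to a product measure, so the divergence between the two conditioned measures is at least $D_{jl}$. By the chain rule,
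\begin{equation}\label{eq:local}
\calD(\Pi)\ge\sum_{j,l}m_{jl}D_{jl}.
\end{equation}

\emph{Outer cells.} For $i\ge1$, there are $2i+1$ cells with $\max(j,l)=i$. Each has $K_{jl}\le\kappa(u_i)$ and mass at most $u_{i-1}$, and their total mass is at most $2u_{i-1}$. Moreover $u_i\kappa(u_i)\le2\int_{u_{i+1}}^{u_i}\kappa$ and $h(u_i)\le(1+i)2^{-i}h(u)$. It follows that
\[
\sum_{(j,l)\ne(0,0)}\bigl(m_{jl}K_{jl}+h(m_{jl})\bigr)\le C\,\Gamma(u).
\]
By \eqref{eq:affine} and Lemma~\ref{lem:cell}(a),
\begin{equation}\label{eq:outer}
J(\Pi)\le J(\gamma^{00})+\sum_{(j,l)\ne(0,0)}m_{jl}D_{jl}+C\,\Gamma(u).
\end{equation}
Take $u=1$ and apply Lemma~\ref{lem:cell}(a) to the inner cell as well. Since $\kappa(1)\le\Phi(0)$ and $J(\Pi^\star)\ge-\Phi(0)$, the second inequality of \eqref{eq:weak} follows from \eqref{eq:gap} and \eqref{eq:local}.

\emph{Inner cell.} We return to a general $u$. Write the marginals of $\gamma^{00}$ as $r_0\pi_0$ and $r_1\pi_1$ with $0\le r_i\le1$, and put $\gamma^\star=r_0(x)r_1(y)\Pi^\star$. The marginals of $\gamma^\star$ are dominated by those of $\gamma^{00}$, and
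\[
1-|\gamma^\star|\le2(1-m_{00})\le4u .
\]
The two marginal defects have the same mass $m_{00}-|\gamma^\star|$. Let $\omega$ be their product divided by this mass, or $\omega=0$ if the mass vanishes. Then $\gamma'=\gamma^\star+\omega$ has the marginals of $\gamma^{00}$, and $I(\omega)=0$. Both $\omega$ and $\Pi^\star-\gamma^\star$ have mass at most $\min(4u,1)$, and $\Gamma(\min(4u,1))\le4\Gamma(u)$. Thus \eqref{eq:hl} and \eqref{eq:affine} give
\[
J(\gamma')\le J(\gamma^\star)+4\Gamma(u),\qquad J(\gamma^\star)\le J(\Pi^\star)+4\Gamma(u).
\]
By Lemma~\ref{lem:cell}(b) and homogeneity, $J(\gamma^{00})\le J(\Pi^\star)+8\Gamma(u)+Ce^{5\kappa(u)}m_{00}D_{00}$. We insert this in \eqref{eq:outer} and use \eqref{eq:gap} and \eqref{eq:local} to get
\[
\calH(\Pi)\le Ce^{5\kappa(u)}\calD(\Pi)+C\,\Gamma(u).
\]
If $\tau(K)<1$, then $\kappa(u)\le K$ for $u>\tau(K)$. We let $u\downarrow\tau(K)$ and note that $\Gamma(\tau(K))=\Psi(K)$. If $\tau(K)=1$, then $\Psi(K)=1+\Phi(0)$, and the first inequality of \eqref{eq:weak} follows from the second.
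\end{proof}

\section{Proof of the upper bound}
\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first show that
\begin{equation}\label{eq:bounded}
\calE(\Pi)\le C(1+\Phi(0))\qquad\text{for all }\Pi\in\Cpl .
\end{equation}
If $\calH(\Pi)<\infty$, this follows from \eqref{eq:pyth} and the second inequality of \eqref{eq:weak}. For a general $\Pi$, take a finite product partition and replace $\Pi$ on each cell by the multiple of $\pi_0\otimes\pi_1$ with the same mass. The result is a coupling with bounded density, so its $\calH$ is finite by \eqref{eq:gap}. These couplings converge weakly to $\Pi$ when the mesh tends to zero on every bounded set. Lower semicontinuity gives \eqref{eq:bounded}.

Let $\Lambda=Ce^{5K}\ge1$ and $\delta=C\Psi(K)$ be as in \eqref{eq:weak}. If $\calH(\Pi)<\infty$, then \eqref{eq:pyth} and \eqref{eq:weak} give
\begin{equation}\label{eq:contrH}
\calH(T(\Pi))-\delta\le\calE(\Pi)-\delta=\calH(\Pi)-\delta-\calD(\Pi)\le(1-1/\Lambda)(\calH(\Pi)-\delta).
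\end{equation}
For any $\Pi\in\Cpl$ we have $\calH(T(\Pi))\le\calE(\Pi)<\infty$. Applying \eqref{eq:contrH} to $T(\Pi)$ therefore yields
\begin{equation}\label{eq:contrE}
\calE(T(\Pi))-\delta\le(1-1/\Lambda)(\calE(\Pi)-\delta).
\end{equation}
By convexity of $\calE$, we get $\calE(\Pi^{n+1})-\delta\le(1-\alpha_n/\Lambda)(\calE(\Pi^n)-\delta)$. Hence $\calE(\Pi^n)\le\delta+e^{-S_n/\Lambda}\calE(\Pi^0)$, and \eqref{eq:upper} follows from \eqref{eq:bounded}.

For \eqref{eq:upper2}, note that $h(u)\le Ku+e^{-K}$ and $K\tau(K)\le\Phi(K)$. Thus $\Psi(K)\le2\Phi(K)+e^{-K}$, and we take $K=\frac16\log S_n$. Finally, $\calH(\pi_0\otimes\pi_1)\le2\Phi(0)$ by \eqref{eq:hl} and \eqref{eq:gap}. The bounds for $\hat\Pbb^n$ follow in the same way from \eqref{eq:contrH} and the convexity of $\calH$.
\end{proof}

\section{Proof of the lower bound}
\label{app:lower}

\paragraph{The marginals.} Let $e_0,e_1$ be unit vectors with $\ps{e_0}{e_1}=1/2$. Let $e_0^*,e_1^*$ be the dual basis of their span, so that $\ps{e_i^*}{e_j}=\mathbf 1_{i=j}$ and $\|e_i^*\|^2=4/3$. Put $s_i=q_i(1)/2$. Let $\hat q_i(u)$ be the largest number of the form $2^js_i$, with $j\ge0$ an integer, not exceeding $q_i(u)/2$. Then $\hat q_i$ is non-increasing and $q_i/4<\hat q_i\le q_i/2$. We define $\pi_i$ as the law of
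\[
\xi_ie_i+\zeta_i,\qquad\xi_i=V\hat q_i(U).
\]
Here $U$ is uniform on $(0,1)$, $V$ is Bernoulli with parameter $1/2$, $\zeta_i$ has a smooth density supported in $\{\|x\|\le s_i/100\}$, and these variables are independent. The density of $\pi_i$ is smooth and bounded. Since $\|\xi_ie_i+\zeta_i\|\le q_i(U)$, the marginals have envelope $(q_0,q_1)$.

For $a=2^js_0$ and $b=2^ls_1$ with integers $j,l\ge0$, set
\[
\mathsf F=\{x:\ps{e_0^*}x>3a/4\},\qquad\mathsf G=\{y:\ps{e_1^*}y>3b/4\}.
\]
Since $\|e_i^*\|/100\le1/80$, these sets correspond to the events $\xi_0\ge a$ and $\xi_1\ge b$. Moreover, on the support of $\pi_0$ we have $|\ps{e_0^*}x-3a/4|\ge a/4-a/80$, and similarly for $\pi_1$. Let $\mathsf E_{a,b}=\mathsf F\times\mathsf G^c$ if $\pi_0(\mathsf F)\le\pi_1(\mathsf G)$, and $\mathsf E_{a,b}=\mathsf F^c\times\mathsf G$ otherwise. For every $\Pi\in\Cpl$,
\begin{equation}\label{eq:quadrant}
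\Pi(\mathsf E_{a,b})=\min\{\pi_0(\mathsf F),\pi_1(\mathsf G)\}-\Pi(\mathsf F\times\mathsf G)=\min\{\Pi(\mathsf F\times\mathsf G^c),\Pi(\mathsf F^c\times\mathsf G)\}.
\end{equation}

\begin{lemma}[Almost conserved quadrants]\label{lem:frozen}
We have $\Pi^\star(\mathsf E_{a,b})\le e^{-ab/20}$ and, for every $\Pi\in\Cpl$,
\[
|T(\Pi)(\mathsf E_{a,b})-\Pi(\mathsf E_{a,b})|\le8e^{-ab/70}.
\]
\end{lemma}

\begin{proof}
Take $x\in\mathsf F$, $x'\notin\mathsf F$, $y\in\mathsf G$ and $y'\notin\mathsf G$ in the respective supports. Then $x-x'=a'e_0+\zeta$ with $a'\ge\max(a/2,s_0)$ and $\|\zeta\|\le a'/50$. The same holds for $y-y'$ along $e_1$. Hence
\[
\ps{x-x'}{y-y'}\ge\frac{ab}4\Bigl(\frac12-\frac2{50}-\frac1{2500}\Bigr)\ge\frac{ab}{10}.
\]
By \eqref{eq:sb},
\[
\Pi^\star(\mathsf F\times\mathsf G^c)\,\Pi^\star(\mathsf F^c\times\mathsf G)\le e^{-ab/10}\,\Pi^\star(\mathsf F\times\mathsf G)\,\Pi^\star(\mathsf F^c\times\mathsf G^c)\le e^{-ab/10}.
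\]
The first claim follows from \eqref{eq:quadrant}.

Let $\Pbb=\Pi\Qbb_{|0,1}$, $\Mbb=\projM(\Pbb)$ and $t=a/(a+b)$. Under either measure,
\[
\rmd\bfX_r=\frac{\mathbf m_r-\bfX_r}{1-r}\,\rmd r+\rmd\bfB_r ,
\]
with $\mathbf m_r=\bfX_1$ for $\Pbb$ and $\mathbf m_r=\E_\Pbb[\bfX_1|\bfX_r]$ for $\Mbb$. In both cases $\mathbf m_r$ lies in the closed convex hull of the support of $\pi_1$, so $|\ps{e_0^*}{\mathbf m_r}|\le s_1/80\le b/80$. Integrating,
\[
\Bigl\langle e_0^*,\frac{\bfX_t}{1-t}-\bfX_0\Bigr\rangle=\int_0^t\frac{\ps{e_0^*}{\mathbf m_r}}{(1-r)^2}\,\rmd r+\int_0^t\frac{\ps{e_0^*}{\rmd\bfB_r}}{1-r}.
\]
Since $\int_0^t(1-r)^{-2}\rmd r=a/b$, the first term is at most $a/80$ in absolute value. The second is a centred Gaussian of variance $4a/(3b)$. The events $\{\bfX_0\in\mathsf F\}$ and $\{\bfX_t/(1-t)\in\mathsf F\}$ can differ only if this Gaussian exceeds $a/5$ in absolute value. This has probability at most $2e^{-3ab/200}\le2e^{-ab/70}$.

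By Lemma~\ref{lem:proj}(b), the same argument applies to the reversed processes at time $1-t=b/(a+b)$. So $\{\bfX_1\in\mathsf G\}$ and $\{\bfX_t/t\in\mathsf G\}$ also differ with probability at most $2e^{-ab/70}$. Since $\Mbb_t=\Pbb_t$, both $\Pi(\mathsf F\times\mathsf G)$ and $T(\Pi)(\mathsf F\times\mathsf G)$ are within $4e^{-ab/70}$ of $\Pbb_t\bigl((1-t)\mathsf F\cap t\mathsf G\bigr)$. We conclude with \eqref{eq:quadrant}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\gamma=T(\Pi^n)=\Pbb^n_{0,1}$. By data processing, it suffices to compare $\gamma$ with $\Pi^\star$. We have $\pi_0(\mathsf F)=\frac12\Leb(\hat q_0\ge a)\le\frac12$, and similarly for $\pi_1(\mathsf G)$. Hence $\Pi^0(\mathsf E_{a,b})\ge\frac14\Leb(\hat q_0\ge a,\ \hat q_1\ge b)$. Lemma~\ref{lem:frozen} and \eqref{eq:imf} then give
\begin{equation}\label{eq:stuck}
\gamma(\mathsf E_{a,b})\ge\tfrac14\Leb(\hat q_0\ge a,\ \hat q_1\ge b)-8(1+S_n)e^{-ab/70}.
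\end{equation}
Let $\mathsf L=\{(\hat q_0(u),\hat q_1(u)):\kappa(u)>K\}$, which we may assume non-empty. Both coordinates are monotone in $u$. Therefore distinct pairs in $\mathsf L$ have distinct products, all of the form $2^js_0s_1$ and larger than $K/16$. Applying \eqref{eq:stuck} and Lemma~\ref{lem:frozen} to the smallest pair proves \eqref{eq:lowertv}.

For a finite non-empty $\mathsf L'\subset\mathsf L$, put $\psi=\frac1{40}\max_{(a,b)\in\mathsf L'}ab\,\mathbf 1_{\mathsf E_{a,b}}$. A sum of distinct powers of two is at most twice its largest term. With Lemma~\ref{lem:frozen}, this gives
\[
\psi\ge\frac1{80}\sum_{\mathsf L'}ab\,\mathbf 1_{\mathsf E_{a,b}},\qquad\int(e^\psi-1)\,\rmd\Pi^\star\le\sum_{\mathsf L'}e^{-ab/40}.
\]
In addition,
\[
\sum_{\mathsf L}ab\,\Leb(\hat q_0\ge a,\ \hat q_1\ge b)\ge\int_0^1\hat q_0\hat q_1\mathbf 1_{\kappa>K}\ge\Phi(K)/16 .
\]
We use the variational inequality $\KL(\gamma|\Pi^\star)\ge\int\psi\,\rmd\gamma-\int(e^\psi-1)\,\rmd\Pi^\star$ together with \eqref{eq:stuck}, and let $\mathsf L'\uparrow\mathsf L$. This yields
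\[
\KL(\gamma|\Pi^\star)\ge\frac{\Phi(K)}{5120}-\sum_{\mathsf L}\Bigl(\frac{1+S_n}{10}\,ab\,e^{-ab/70}+e^{-ab/40}\Bigr).
\]
The products $ab$ exceed $K/16\ge1/16$ and at least double from one to the next. So the last sum is at most $C(1+S_n)e^{-K/C}$, which proves \eqref{eq:lower}. Taking for $K$ a large absolute multiple of $\log S_n$ gives \eqref{eq:lower2}. Finally, $\Phi(0)=\infty$ implies $\Phi(1)=\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
In cases (i)--(iii) we insert the following expressions, valid for $K\ge\lambda$, in \eqref{eq:upper2} and \eqref{eq:lower2}.

(i) Here $\kappa(u)=\lambda u^{-\theta}$. If $\theta<1$, then $\Phi(K)=\lambda^{1/\theta}K^{1-1/\theta}/(1-\theta)$. Otherwise $\Phi(0)=\infty$.

(ii) Here $\tau(K)=\exp(1-(K/\lambda)^{\beta/2})$. Since $\Phi(K)=K\tau(K)+\int_K^\infty\tau$, we have $\log\Phi(K)\sim-(K/\lambda)^{\beta/2}$. As in (i), the terms $S^{-1/6}$ and $1/S$ are negligible.

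(iii) Here $\Phi(K)=(K+\lambda)e^{1-K/\lambda}$. The terms $S^{-1/6}$ and $1/S$ are negligible once $\lambda$ exceeds both $1$ and the constant in \eqref{eq:lower2}.

(iv) With $C$ as in \eqref{eq:lower2}, the function $\varphi(K)=C\sup_{S\ge e^{K/C}}(|r(S)|+1/S)$ is non-increasing and tends to zero. Choose $1\le K_1<K_2<\cdots$ tending to infinity with $\varphi(K_j)\le2^{-j}$. Let $\kappa$ be the non-increasing function which equals $2K_{j+1}$ on an interval of length $2^{-j}/(2K_{j+1})$ for each $j\ge1$, and equals $1$ elsewhere. Then $\int_0^1\kappa\le2$, and $\Phi(K)\ge2^{-j}\ge\varphi(K)$ for $K\in[K_j,K_{j+1}]$. We apply Theorem~\ref{thm:lower} with $q_0=q_1=\sqrt\kappa$. The resulting marginals have finite second moments and bounded densities, hence finite entropies.
\end{proof}

\section{Proofs for the flow}
\label{app:flow}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
\emph{Existence.} Run \eqref{eq:imf} with a constant stepsize $\alpha$, place the $n$-th iterate at time $n\alpha$, and interpolate linearly. These curves are $1$-Lipschitz in total variation and take values in the weakly compact set $\Cpl$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly in the bounded Lipschitz metric as $\alpha\to0$. Since $T$ is continuous, the limit satisfies $\Pi^s=\Pi^0+\int_0^s(T(\Pi^r)-\Pi^r)\,\rmd r$, which is equivalent to \eqref{eq:flow}.

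\emph{Rates.} Let $(\Pi^s)_{s\ge0}$ be any solution. For the upper bound, put $F(s)=e^s(\calE(\Pi^s)-\delta)$, with $\delta,\Lambda$ as in Appendix~\ref{app:upper}. This function is measurable, and locally bounded by \eqref{eq:bounded}. Since $\calE$ is convex and lower semicontinuous, Jensen's inequality applies to \eqref{eq:flow}. With \eqref{eq:contrE}, it gives
\[
F(s)\le F(0)+(1-1/\Lambda)\int_0^sF(r)\,\rmd r .
\]
Gr\"onwall's lemma yields $\calE(\Pi^s)\le\delta+e^{-s/\Lambda}\calE(\Pi^0)$. If $\Pi^0=\pi_0\otimes\pi_1$, then $\calH(\Pi^s)$ is bounded by Jensen's inequality, \eqref{eq:pyth} and \eqref{eq:bounded}, and the same argument applies to $\calH$ with \eqref{eq:contrH}. For the lower bound, integrating Lemma~\ref{lem:frozen} along the flow gives \eqref{eq:stuck} with $s$ in place of $S_n$. The rest of the proof is unchanged.

\emph{Uniqueness.} For $\Pi,\Pi'\in\Cpl$, let $\bar\Pi=(\Pi+\Pi')/2$ and
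\[
\JS(\Pi,\Pi')=\KL(\Pi|\bar\Pi)+\KL(\Pi'|\bar\Pi)=\min_{\sigma}\{\KL(\Pi|\sigma)+\KL(\Pi'|\sigma)\},
\]
where $\sigma$ ranges over probability measures. This divergence is bounded, jointly convex and lower semicontinuous. Let $(\Mbb,\rho,v)$ and $(\bar\Mbb,\bar\rho,\bar v)$ be the projections, densities and drifts associated with $\Pi$ and $\bar\Pi$. By the Markov property, $\KL(\Mbb|\bar\Mbb)$ is at most the sum of the divergences on $[0,\frac12]$ and on $[\frac12,1]$.

Gluing $\Pi$ and $\bar\Pi$ along their first marginal and using joint convexity gives $\KL(\rho_s|\bar\rho_s)\le\frac{2s}{1-s}\int\|y\|^2\rmd\pi_1$, which tends to zero with $s$. By \eqref{eq:entropy}, the divergence on $[0,\frac12]$ is therefore
\[
\frac12\int_0^{1/2}\!\!\int\|v_t-\bar v_t\|^2\rho_t\,\rmd z\,\rmd t\le2\int_0^{1/2}\!\!\int\Bigl\|\int y\,\rmd(\Pi_{t,z}-\bar\Pi_{t,z})\Bigr\|^2\rho_t(z)\,\rmd z\,\rmd t,
\]
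where $\Pi_{t,z}$ and $\bar\Pi_{t,z}$ are the laws of the endpoints given $\bfX_t=z$ under the two mixtures of bridges. Split the inner integral at $\|y\|=R$. By Pinsker's inequality and the chain rule, the part $\|y\|\le R$ contributes at most $CR^2\KL(\Pi|\bar\Pi)$. By Jensen's inequality and $\rho\le2\bar\rho$, the rest contributes at most $C\vartheta(R)$, where
\[
\vartheta(R)=\int_{\|x\|>R}\|x\|^2\,\rmd(\pi_0+\pi_1)=O(e^{-cR^2/2}).
\]
By Lemma~\ref{lem:proj}(b), the same bound holds on $[\frac12,1]$. We argue likewise for $\Pi'$ and take $\sigma=T(\bar\Pi)$ to obtain
\[
\JS(T(\Pi),T(\Pi'))\le CR^2\,\JS(\Pi,\Pi')+C\vartheta(R).
\]
Let $G(s)$ be the $\JS$ divergence between two solutions with the same initial coupling. By \eqref{eq:flow} and joint convexity, $G(s)\le\int_0^s(CR^2G(r)+C\vartheta(R))\,\rmd r$. Hence $G(s)\le Cs\,\vartheta(R)e^{CR^2s}$. Letting $R\to\infty$ gives $G(s)=0$ for $s<c/(2C)$. The length of this interval does not depend on the initial coupling, so repeating the argument proves uniqueness for all $s\ge0$.
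\end{proof}

\end{document}
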